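\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Superposition Codes on Arbitrary Channels:\\ Shannon's Bound and Decoding by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse superposition codes on channels with real inputs and arbitrary memory. We prove that under maximum-likelihood decoding, the plain Gaussian ensemble with a large constant section size matches Shannon's bound for Gaussian random codebooks on \emph{every} channel, up to an arbitrarily small rate loss and section error rate. No stationarity or regularity is assumed. We then analyse a polynomial-time decoder that accesses the channel only through a denoiser, which estimates the input from the output and a noisy copy of the input. We treat two constructions. $i)$ With a power allocation matched to the channel, it approaches the mutual information between a slightly noisy copy of the Gaussian input and the output, provided that the information densities of the noisy copies concentrate. One use of a high-dimensional channel suffices. $ii)$ With spatial coupling, the code does not depend on the channel, and it attains Shannon's bound when little information is lost by this smoothing and by cutting the input into long frames. It reaches the Gaussian-input information rate of every stationary ergodic channel. With antipodal sections and an outer polar code, all constants are polynomial in the inverse gap and the inverse smoothing level. For quantized multi-antenna channels and for smooth log-concave noise, the denoiser itself runs in polynomial time.
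\end{abstract}

\tableofcontents

\section{Introduction}
Sparse superposition codes were designed by Barron and Joseph as a compact substitute for Shannon's Gaussian codebook \cite{JB12,JB14}. A codeword is a sum of $L$ columns of a random matrix, one from each of $L$ sections of size $B$. Barbier and Krzakala \cite{BK} studied them on the additive white Gaussian noise (AWGN) channel under approximate message-passing (AMP) decoding, with power allocation and with spatial coupling. For large $B$ they related each section to a random energy model. They ended by suggesting that this relation, and the resemblance to Shannon's ensemble, should make the codes capacity achieving far beyond the Gaussian channel.

Shannon's ensemble sets a demanding standard for this question, because it needs no assumption on the channel. With $e^{MR}$ independent Gaussian codewords of length $M$, its error probability on any channel is at most
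\begin{equation}\label{eq:shannon}
\Pp\big(i(X;Y)<M(R+\epsilon)\big)+e^{-M\epsilon},
\end{equation}
where $i$ is the information density \cite{Shannon}. Bounds of this form give the general capacity formula of Verd\'u and Han \cite{VH}. The proof uses the independence of the codewords, which a superposition code does not have.

We show that \eqref{eq:shannon} nevertheless carries over to sparse superposition codes, for every channel. We also show how power allocation and spatial coupling reduce decoding to the computation of posterior means in a model that contains no code.

\subsection{Related works}
On the AWGN channel, sparse superposition codes achieve capacity under optimal decoding \cite{JB12}. They do so efficiently with power allocation \cite{JB14,RGV} and with spatial coupling \cite{RHV}. The closest work on other channels is that of Barbier, Dia and Macris \cite{BDM}. For memoryless channels they proved threshold saturation of the state evolution, and argued by a large section computation that the threshold tends to capacity. Related decoders and analyses appear in \cite{BBD,CHV,Liu}. These results rely on the factorization of the channel over its symbols.

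When the memory has short range, other efficient codes are known. One can concatenate \cite{Forney}, use multilevel coding \cite{PSS}, or polarize \cite{GNS,ST}. These methods use short inner blocks or a finite-state structure. Theorems~\ref{th:ml} and \ref{th:pa} below also cover channels that couple all $M$ inputs.

Several of our ingredients are known. Peeling off weak layers goes back at least to Viterbi \cite{Viterbi}. Staggering the layers to avoid a channel-dependent rate allocation is an idea of Foschini \cite{Foschini}, also used for polar codes \cite{HU}. Rates defined by an empirical correlation appear in \cite{LF}. The Brownian representation of the information density belongs to the theory of F\"ollmer's drift and of stochastic localization \cite{Lehec,Eldan}; see \cite{VW} for its pointwise information-theoretic form. Lemma~\ref{lem:overlap} is an overlap concentration bound. Such bounds are usually obtained after averaging over a perturbation \cite{Barbier}, whereas ours holds at each fixed noise level. Finally, denoisers have been used as black boxes for signal priors \cite{MMB}, as learned output functions in AMP \cite{FTO}, and to select Gaussian columns in image compression \cite{DDCM}.

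\subsection{Main contributions of the present study}
\begin{itemize}
\item Under maximum-likelihood decoding, the ensemble with constant power allocation and no coupling satisfies \eqref{eq:shannon} on every channel, with remainder $O(M^{-1/4})$ and an arbitrarily small section error rate (Theorem~\ref{th:ml}). The section size depends on neither the channel nor $M$.
\item The reason is a property of all channels. When a Gaussian input is revealed gradually, the information density grows convexly along a typical realization, and not only on average (Proposition~\ref{prop:convex}).
\item A matched power allocation and a bounded number of denoiser calls reach the smoothed mutual information, provided that the information densities concentrate (Theorem~\ref{th:pa}).
\item One spatially coupled ensemble satisfies a bound like \eqref{eq:shannon} on every channel, in polynomial time given the denoisers. The information density is replaced by the sum of the smoothed information densities of long frames (Theorem~\ref{th:sc}).
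\item Explicit denoisers cover all stationary ergodic channels (Corollary~\ref{cor:erg}). For two families of dense high-dimensional channels, a variant with antipodal sections comes within $\epsilon$ of the Gaussian-input mutual information in time polynomial in the dimension and in $1/\epsilon$ (Corollary~\ref{cor:mimo}).
\end{itemize}
Our decoder is successive, and is not the AMP decoder of \cite{BK}. We do not claim that every channel has an efficient denoiser. With one-hot sections, $B$ grows faster than any power of the inverse gap to capacity in our analysis.

\subsection{Outline}
Sec.~\ref{sec:setting} defines the codes, the channels and their denoisers. Sec.~\ref{sec:decoder} describes the decoder and the two constructions. Sec.~\ref{sec:ml} and Sec.~\ref{sec:eff} state the results for optimal and efficient decoding. Appendix~\ref{app:convex} proves the convexity property, Appendix~\ref{app:ml} treats optimal decoding, Appendix~\ref{app:layer} the layered decoder, and Appendix~\ref{app:ex} the examples.

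\section{Sparse superposition codes on a general channel}\label{sec:setting}
Rates are in nats, $|\cdot|$ is the Euclidean norm, and $a_+=\max(a,0)$. Running times count operations on real numbers.

\subsection{Sparse superposition codes: setting}
The coding matrix has independent columns $F_{l,j}\sim\cN(0,I_M/L)$, for $1\le l\le L$ and $1\le j\le B$. The message $m\in\{1,\dots,B\}^L$ is sent as
\begin{equation}
X(m)=\sum_{l=1}^L F_{l,m_l}.
\end{equation}
The rate is $L\ln(B)/M$. We call this the \emph{flat} ensemble. Power allocation and spatial coupling change the variances of the entries. The section error rate, SER, is the fraction of wrongly decoded sections.

In all our ensembles each codeword has law $\gamma=\cN(0,I_M)$, so the power constraint has the same status as in Shannon's ensemble. Error probabilities are averaged over the ensemble, and the upper bounds hold for each message.

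\subsection{Bayesian estimation and the denoiser of a channel}
A \emph{channel} on $\R^M$ is any Markov kernel from $\R^M$ to a standard Borel space. Let $X\sim\gamma$ be the input and $Y$ the output, and let $\mu_y$ be the law of $X$ given $Y=y$. The information density $i(x;y)$ is the logarithm of the density of $P_{XY}$ with respect to $\gamma\otimes P_Y$. If there is a singular part, we set $i=+\infty$ on a null set that carries it. The maximum-likelihood decoder maximizes $i(X(m);Y)$.

Other input laws are included by placing a fixed measurable map in front of the channel. All quantities below, including the denoiser, then refer to the composed channel.

Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion with $X_1=X$, such that $Y$ depends on the path only through $X$. The vector $X_t$ is a noisy copy of the input. It is distributed, jointly with $(X,Y)$, as the sum of a fraction $t$ of the transmitted columns. For $0<t<1$, the density of $X_t$ given $Y=y$, relative to its marginal law, is
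\begin{equation}\label{eq:f}
f_t(b,y)=(1-t)^{-M/2}\int\exp\Big(\frac{|x|^2}{2}-\frac{|x-b|^2}{2(1-t)}\Big)\mu_y(dx).
\end{equation}
We set $i_t=\ln f_t(X_t,Y)$, $i_0=0$ and $i_1=i(X;Y)$. The \emph{information profile} of the channel is
\begin{equation}\label{eq:profile}
I(t)=\E\, i_t=I(X_t;Y)\le I(X_t;X)=-\tfrac M2\ln(1-t).
\end{equation}
For a fixed channel it increases to $I(X;Y)$ as $t\to1$, by data processing and lower semicontinuity.

The \emph{exact denoiser} is the posterior mean of the input, which we write in the form
\begin{equation}\label{eq:u}
u_t(b,y)=\frac{\E[X\mid X_t=b,Y=y]-b}{1-t}=\nabla_b\ln f_t(b,y).
\end{equation}
For a memoryless channel this is the output function of generalized AMP \cite{BBD}. We abbreviate $u_t(X_t,Y)$ by $u_t$. A \emph{denoiser} is any measurable, possibly randomized, function $S_t(b,y)$ with values in $\R^M$. For $0\le\zeta\le1$, it is \emph{$\zeta$-accurate} if $\E|S_t(X_t,Y)-u_t|^2\le\zeta^2M$ at the times $t$ where it is used.

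\section{The layered decoder, power allocation and spatial coupling}\label{sec:decoder}
\subsection{Decoding one layer}
A \emph{layer} is a group of $\ell$ sections with independent $\cN(0,I_D/\ell)$ columns, protected by an outer code. It produces a vector $Z\sim\cN(0,I_D)$. We use two kinds.
\begin{itemize}
\item A \emph{one-hot} layer has the usual sections of size $B$. Its outer code has rate close to one and removes a small fraction of section errors, as in \cite{JB12}.
\item An \emph{antipodal} layer has one column per section and produces $Z=\sum_l x_lF_l$, where $x\in\{\pm1\}^\ell$ is a word of a polar code.
\end{itemize}
A \emph{frozen} layer carries no information. Its vector $Z$ is standard Gaussian and known to the decoder.

A layer is decoded by correlating its columns with a single vector $S$.

\begin{lemma}\label{lem:layer}
Let $0<\alpha\le1/2$. For each kind of layer there is $c=c(\alpha)$ with the following property. For all $K\ge c$ and all $D$, there is a layer carrying at least $(1-\alpha)K$ nats, and a decoder that sees only the columns and a vector $S\in\R^D$. Fix the message, and suppose that $S$ is independent of the columns conditionally on $Z$. Then for every $h>0$,
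\begin{equation}\label{eq:layer}
\Pp\Big(\text{error, and }\ \sqrt h\,\ip{S}{Z}-\tfrac h2|S|^2\ge K\Big)\le \frac cK+\frac1D .
\end{equation}
Encoding and decoding take time $c\,(K+D)^{O(1)}$. For one-hot layers, $B$ depends only on $\alpha$. For antipodal layers, $c$ is polynomial in $1/\alpha$.
\end{lemma}

We call the quantity compared with $K$ in \eqref{eq:layer} the \emph{gain}. The channel affects the bound only through this number.

\subsection{Power allocation}\label{sec:padef}
Fix an integer $w\ge2$, and put $h=1/w$ and $t_k=k/w$. The codeword is $X=\sqrt h\,(Z_0+\dots+Z_{w-1})$, where the $Z_k$ come from independent layers of dimension $M$ and $Z_0$ is frozen. The layers have equal total power but different numbers $\ell_k$ of sections. A section of layer $k$ thus has power $h/\ell_k$.

The partial sums $X_{t_k}=\sqrt h\,(Z_0+\dots+Z_{k-1})$ form a Brownian motion on the grid. For $k=1,\dots,w-1$, the decoder rebuilds $X_{t_k}$ from the layers already decoded, computes $S=S_{t_k}(X_{t_k},Y)$, and decodes layer $k$ from $S$.

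\subsection{Spatial coupling}\label{sec:scdef}
Cut the input into $T$ consecutive \emph{frames} $X^1,\dots,X^T$ of length $d$, so that $M=Td$. There are $L_c$ column blocks carrying information and $L_r=L_c+w-1$ row blocks. We take $T=nL_r$ and assign the frames to the row blocks by a uniformly random partition, with $n$ frames per block.

Column block $j$ is a layer of dimension $D=wnd$. Its vector has $w$ pieces $Z_{j,r}\in\R^{nd}$, indexed by $j\le r\le j+w-1$. The input in row block $r\in\{1,\dots,L_r\}$ is
\begin{equation}\label{eq:band}
\sqrt h\sum_{j=r-w+1}^{r}Z_{j,r}.
\end{equation}
Column blocks with $j<1$ or $j>L_c$ are frozen and act as seeds. This is a band-diagonal coding matrix with constant power allocation, followed by an interleaver.

Let $X^\tau_{t_k}$ be the restriction to frame $\tau$ of the sum of the first $k$ terms in \eqref{eq:band}. The kernel from $X^\tau$ to $Y$, with the other frames averaged out, is a channel on $\R^d$. We write $i^\tau_t$, $u^\tau_t$ and $S^\tau_t$ for its information density and its denoisers. Accuracy is measured with $d$ in place of $M$.

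The decoder treats $j=1,\dots,L_c$ in order. When it reaches $j$, exactly $k$ earlier terms are known in row block $j+w-1-k$. For $1\le k\le w-1$ it computes $S^\tau_{t_k}(X^\tau_{t_k},Y)$ on each frame $\tau$ of that row block, and for $k=0$ it uses zero. It concatenates these vectors into $S$ and decodes column block $j$. Each column block therefore meets each noise level once.

\section{Results for optimal decoding}\label{sec:ml}
\subsection{Convexity of the information density}
A wrong codeword that shares a fraction $t$ of its sections with the transmitted one must be rejected using the remaining information $i_1-i_t$. There are about $e^{(1-t)MR}$ such codewords, so it is enough to have roughly $i_t\le t\,i_1$. This holds in expectation because $I(t)$ is convex. For a general channel, however, $i_t/M$ need not concentrate, and an inequality between expectations is of no use. The next result gives the inequality for the realized values.

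For a denoiser $S$ and $1\le k\le w-1$, define the gain
\begin{equation}\label{eq:gain}
\Gamma_k(S)=\ip{S_{t_k}}{X_{t_{k+1}}-X_{t_k}}-\tfrac h2|S_{t_k}|^2,\qquad S_{t_k}=S_{t_k}(X_{t_k},Y).
\end{equation}

\begin{proposition}\label{prop:convex}
For every channel on $\R^M$ and every $0<\delta\le1/2$,
\begin{equation}\label{eq:convex}
\E\sup_{0\le t\le1-\delta}\Big(i_t-\frac{t}{1-\delta}\,i_{1-\delta}\Big)_+\le\frac{8M^{3/4}}{\delta}.
\end{equation}
Moreover, for $1\le k\le w-1$,
\begin{equation}\label{eq:gainbound}
\E\big(i_{t_k}-i_{t_{k-1}}-\Gamma_k(u)\big)_+\le8\,w^{1/4}M^{3/4}.
\end{equation}
\end{proposition}

The second inequality says that the gain of a layer is essentially at least the information revealed by the preceding one. It drives both efficient constructions.

\subsection{Shannon's bound for the flat ensemble}
\begin{theorem}\label{th:ml}
Let $R>0$ and $\epsilon,\eta\in(0,1)$. There are $B_0$ and $c$, depending only on $(R,\epsilon,\eta)$, such that the following holds whenever $B\ge B_0$ and $L\ln B\le MR$. On every channel on $\R^M$, the flat ensemble under maximum-likelihood decoding satisfies
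\begin{equation}
\Pp({\rm SER}\ge\eta)\le\Pp\big(i(X;Y)<M(R+\epsilon)\big)+cM^{-1/4}.
\end{equation}
\end{theorem}

For small $\eta$, an outer code of rate close to one turns this into a bound on the block error probability. With a suitable input map, the codes therefore achieve the Verd\'u--Han capacity of any sequence of channels with standard Borel alphabets. At fixed $B$ the matrix has only $O(M)$ columns.

The leading term cannot be improved. Every codeword has law $\gamma$, so the usual change of measure \cite{VH} shows that with $e^{MR}$ equiprobable messages, any decoder has block error probability at least $\Pp(i(X;Y)\le M(R-\epsilon))-e^{-M\epsilon}$.

\section{Results for the layered decoder}\label{sec:eff}
Both theorems of this section hold for both kinds of layers, and concern the block error probability. Apart from the denoiser calls, encoding and decoding take time $c\,M^{O(1)}$, with an absolute exponent. For one-hot layers, $B$ depends on the same parameters as $c$. For antipodal layers, $c$ is polynomial in $w$, $1/\epsilon$ and, in Theorem~\ref{th:sc}, $R$.

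\subsection{Power allocation for a single use of the channel}
We measure the fluctuations of the information densities by
\begin{equation}
\varphi=\frac1M\max_{1\le k\le w-1}\E\,|i_{t_k}-I(t_k)|.
\end{equation}

\begin{theorem}\label{th:pa}
Let $w\ge2$ and $\epsilon\in(0,1)$. There is $c=c(w,\epsilon)$ such that for every $M\ge c$ and every channel on $\R^M$, some code of Sec.~\ref{sec:padef} has rate at least $I(1-1/w)/M-\epsilon$ and satisfies
\begin{equation}
\Pp(\text{error})\le c\,\big(\varphi+\zeta+M^{-1/4}\big)
\end{equation}
with at most $w-1$ calls to any $\zeta$-accurate denoiser. The code depends on the channel only through the numbers $I(t_k)$.
\end{theorem}

Layer $k$ carries about $I(t_k)-I(t_{k-1})$ nats. The power of a section is thus inversely proportional to the slope of the information profile. On the AWGN channel, $I'(t)=M/[2(1/\snr+1-t)]$, and this rule gives the exponential allocation of \cite{JB14,BK}. The initial slope $I'(0)/M=\snr/[2(1+\snr)]$ is the large section threshold $R_{\rm BP}^\infty$ of \cite{BK}, in nats.

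\subsection{Spatial coupling and universality}
\begin{theorem}\label{th:sc}
Let $R>0$, $w\ge2$ and $\epsilon\in(0,1)$. There are $L_r$ and $c$, depending only on $(R,w,\epsilon)$, with the following property. Let $T$ be a multiple of $L_r$ and $M=Td\ge c$. Then one ensemble of Sec.~\ref{sec:scdef}, of rate at least $R$, satisfies both bounds below on every channel on $\R^M$. The decoder makes at most $w-1$ denoiser calls per frame.

$a)$ With $\zeta$-accurate frame denoisers,
\begin{equation}\label{eq:sca}
\Pp(\text{error})\le\Pp\Big(\sum_{\tau=1}^Ti^\tau_{1-1/w}<M(R+\epsilon)\Big)+c\,\big(\zeta+d^{-1/4}+T^{-1}\big).
\end{equation}

$b)$ Take any frame denoisers with $\E|S^\tau_{t_k}|^4\le3w^2d^2$. Let $\Gamma(S)=\sum_{\tau,k}\Gamma^\tau_k(S)$, where $\Gamma^\tau_k$ is the gain \eqref{eq:gain} of frame $\tau$. Then
\begin{equation}\label{eq:scb}
\Pp(\text{error})\le\Pp\big(\Gamma(S)<M(R+\epsilon/2)\big)+c\,T^{-1}.
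\end{equation}
\end{theorem}

To compare \eqref{eq:sca} with Shannon's bound, suppose that $I(X;Y)$ is finite and let
\begin{equation}
\Delta=I(X;Y)-\sum_{\tau=1}^TI(X^\tau_{1-1/w};Y).
\end{equation}
This is the information lost by smoothing the input and by treating the frames separately. The variable $\Theta=i_1-\sum_\tau i^\tau_{1-1/w}$ has mean $\Delta$. Changing to the measure under which the path and $Y$ are independent gives $\E e^{-\Theta}\le1$, hence $\E\Theta_+\le\Delta+1$. The first term of \eqref{eq:sca} is therefore at most
\begin{equation}
\Pp\big(i(X;Y)<M(R+2\epsilon)\big)+\frac{\Delta+1}{\epsilon M}.
\end{equation}
No concentration is required, so this also covers outage on non-ergodic channels.

Part $b)$ gives the cost of an imperfect denoiser, for instance a learned one. By \eqref{eq:meangain} below,
\begin{equation}
\E\,\Gamma(S)\ge\sum_\tau I(X^\tau_{1-1/w};Y)-\frac h2\sum_{\tau,k}\E|S^\tau_{t_k}-u^\tau_{t_k}|^2 .
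\end{equation}
When the channel acts independently on the frames and each denoiser reads only its own frame, $\Gamma(S)/M$ concentrates as $T\to\infty$. The loss in rate is then at most this integrated squared error, divided by $M$.

\subsection{Channels with explicit denoisers}
Consider a stationary ergodic sequence of input and output symbols whose inputs are i.i.d.\ standard Gaussian. The channel on $\R^M$ is the conditional law of the first $M$ outputs given the first $M$ inputs. Its information rate $\bar I$ is the supremum over $M$ of $I(X;Y)/M$.

\begin{corollary}\label{cor:erg}
Let $R<\bar I$. For all large enough $w$ and small enough $\epsilon$, the error probability of the ensemble of Theorem~\ref{th:sc} tends to zero as $d,T\to\infty$. The denoiser only evaluates fixed functions on windows of bounded length.
\end{corollary}

The next two families have dense dependence between coordinates. For these channels all of the decoding, denoiser included, takes polynomial time.

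\begin{corollary}\label{cor:mimo}
Let $\snr\ge1$ and $\epsilon,p\in(0,1)$, and use antipodal layers. Let $H$ be any $N\times N$ matrix with $\|H\|_F^2\le N\snr$. The decoder knows the channel, and $I(X;Y)$ refers to one use of it with $X\sim\cN(0,I_N)$.

$a)$ Let $Y=Q(HX+\xi)$, where $\xi\sim\cN(0,I_N)$ and $Q$ quantizes each coordinate into intervals. For $0<R\le\snr$ there is a spatially coupled ensemble of rate at least $R$, independent of $H$ and $Q$, that spans ${\rm poly}(\snr,1/\epsilon,1/p)$ independent uses. Its error probability is at most $p$ whenever $I(X;Y)\ge N(R+3\epsilon)$. Decoding takes time ${\rm poly}(N,\snr,1/\epsilon,1/p)$.

$b)$ Let $Y=HX+\xi$, where $\xi$ has density $e^{-U}$ on $\R^N$, and $U$ is convex with a $1$-Lipschitz gradient computable in polynomial time. If $N\ge{\rm poly}(\snr,1/\epsilon,1/p)$, a power allocated code spanning a single use has rate at least $I(X;Y)/N-2\epsilon$ and error probability at most $p$. Decoding takes time ${\rm poly}(N)$.
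\end{corollary}

\section{Conclusion and future works}
Under optimal decoding, sparse superposition codes achieve the rates of Shannon's Gaussian ensemble on every channel. The suggestion of \cite{BK} therefore holds with no restriction on the class of channels. For efficient decoding, the two constructions compared in \cite{BK} have different strengths. Power allocation tolerates memory across the whole block, but it is matched to the channel and uses concentration. Spatial coupling needs neither matching nor concentration, but our bound for it gives up the information $\Delta$.

We leave open what can be achieved efficiently when $\varphi$ and $\Delta/M$ are both large. It would also be useful to replace the Gaussian matrices by fast Hadamard operators, and to find the AMP threshold at fixed $B$ for a general channel.

\appendices
\section{Convexity of the information density}\label{app:convex}
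\subsection{The Brownian representation}
Let $\cG_t$ be generated by $Y$ and $(X_s)_{s\le t}$, and put $V_t=(X-X_t)/(1-t)$. By the Markov property, $u_t=\E[V_t\mid\cG_t]$. Jensen's inequality gives
\begin{equation}\label{eq:moments}
\E|u_t|^2\le\frac M{1-t},\qquad\E|u_t|^4\le\frac{3M^2}{(1-t)^2}.
\end{equation}
Given $X$, the path is a Brownian bridge. For $s<t\le1$ we can therefore write
\begin{equation}\label{eq:bridge}
X_t-X_s=(t-s)V_s+\xi_{s,t},\qquad \xi_{s,t}\sim\cN\Big(0,\frac{(t-s)(1-t)}{1-s}I_M\Big),
\end{equation}
with $\xi_{s,t}$ independent of $\cG_s$ and $X$ jointly. For $t<1$ this gives $V_t=V_s-\xi_{s,t}/(1-t)$. Hence $(u_t)$ is a martingale, and $\E|u_t|^2$ is nondecreasing.

By the innovation theorem, $\tilde X_t=X_t-\int_0^tu_s\,ds$ is a Brownian motion for $(\cG_t)$. For $0<t<1$, the exponent in \eqref{eq:f} is a strictly concave quadratic in $x$. So $f_t$ is smooth and solves $\partial_tf+\frac12\nabla_b\cdot\nabla_bf=0$. Also $i_t\to0$ in probability as $t\to0$, because $I(t)\to0$ by \eqref{eq:profile}. It\^o's formula now gives, for $t<1$,
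\begin{equation}\label{eq:ito}
i_t=N_t+A_t,\qquad N_t=\int_0^t\ip{u_s}{d\tilde X_s},\qquad A_t=\frac12\int_0^t|u_s|^2ds .
\end{equation}

We record two consequences for the gains. By \eqref{eq:bridge}, the increment $X_{t_{k+1}}-X_{t_k}$ has conditional mean $hu_{t_k}$ given $\cG_{t_k}$. Therefore
\begin{equation}\label{eq:meangain}
\E\,\Gamma_k(S)=\tfrac h2\,\E|u_{t_k}|^2-\tfrac h2\,\E|S_{t_k}-u_{t_k}|^2,\qquad \tfrac h2\,\E|u_{t_k}|^2\ge I(t_k)-I(t_{k-1}).
\end{equation}
Next, $\Gamma_k(S)-\Gamma_k(u)=\ip{S_{t_k}-u_{t_k}}{X_{t_{k+1}}-X_{t_k}-hu_{t_k}}-\frac h2|S_{t_k}-u_{t_k}|^2$. The centered increment has second moment at most $hM$. For a $\zeta$-accurate denoiser, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:approx}
\E|\Gamma_k(S)-\Gamma_k(u)|\le2\zeta M .
\end{equation}

\subsection{Overlap concentration at a fixed noise level}
\begin{lemma}\label{lem:overlap}
For every channel on $\R^M$ and every $0<s<1$,
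\begin{equation}
\E\,\ip{u_s}{V_s-u_s}^2\le\frac{4M^{3/2}}{\sqrt s\,(1-s)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Sigma$ be the conditional covariance of $V_s$ given $\cG_s$, and let $J$ be the Jacobian of $b\mapsto u_s(b,Y)$ at $b=X_s$. Differentiating \eqref{eq:u} gives $\Sigma=J+I_M/(1-s)$. Since $\E[V_s^\intercal\Sigma V_s\mid\cG_s]=u_s^\intercal\Sigma u_s+{\rm tr}\,\Sigma^2$, we have
\begin{equation}\label{eq:ov1}
\E\,\ip{u_s}{V_s-u_s}^2=\E\,u_s^\intercal\Sigma u_s\le\E\,V_s^\intercal\Sigma V_s=\frac{\E\,v^\intercal Jv+M}{(1-s)^2},\qquad v=X-X_s .
\end{equation}
Write $b=X_s=sX+\sigma g$, where $\sigma^2=s(1-s)$ and $g$ is standard Gaussian and independent of $(X,Y)$. With $(X,Y)$ fixed, regard $v=X-b$ and $\psi=\ip{v}{u_s(b,Y)}$ as functions of $b$. Then
\begin{equation}
\nabla_b\cdot(\psi v)=v^\intercal Jv-(M+1)\psi .
\end{equation}
Gaussian integration by parts gives $\E\,v^\intercal Jv\le\E\,\psi\,\Xi$, where
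\begin{equation}
\Xi=M+1+\frac{\ip vg}{\sigma}=M+1-|g|^2+\sqrt{\frac{1-s}s}\,\ip Xg .
\end{equation}
To justify this, multiply $\psi v$ by a smooth cutoff in $b$ and let its radius grow. The extra term vanishes because $|\psi||v|$ is integrable. Fatou's lemma applies because $v^\intercal Jv\ge-|v|^2/(1-s)$.

Now $\E\,\Xi^2=1+2M+M(1-s)/s\le3M/s$. By \eqref{eq:moments}, $\E\psi^2\le(\E|v|^4\,\E|u_s|^4)^{1/2}\le3M^2$. Thus $\E\,v^\intercal Jv\le3M^{3/2}/\sqrt s$, and \eqref{eq:ov1} gives the claim.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:convex}}
Let $0<s<t\le1-\delta$. Conditional Jensen, \eqref{eq:bridge} and Lemma~\ref{lem:overlap} give
\begin{equation}
\E\,\ip{u_s}{u_t-u_s}^2\le\E\,\ip{u_s}{V_t-u_s}^2\le\E\,\ip{u_s}{V_s-u_s}^2+\frac{\E|u_s|^2}{1-t}\le\frac{5M^{3/2}}{\sqrt s\,\delta^2}.
\end{equation}
Since $|u_s|^2-|u_t|^2\le-2\ip{u_s}{u_t-u_s}$, it follows that
\begin{equation}\label{eq:mono}
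\E\big(|u_s|^2-|u_t|^2\big)_+\le\frac{5M^{3/4}}{s^{1/4}\delta}.
\end{equation}

Put $t_*=1-\delta$. For every $t\le t_*$,
\begin{equation}
A_t-\frac t{t_*}A_{t_*}=\frac1{2t_*}\int_0^t\!\!\int_t^{t_*}\big(|u_s|^2-|u_{s'}|^2\big)ds'ds\le\frac1{2t_*}\iint_{s<s'<t_*}\big(|u_s|^2-|u_{s'}|^2\big)_+ds'ds .
\end{equation}
The right side does not depend on $t$, and by \eqref{eq:mono} its mean is at most $\frac{10}3M^{3/4}/\delta$. Doob's inequality gives $\E\sup_{t\le t_*}|N_t|\le2\sqrt{M/\delta}$. The martingale part of \eqref{eq:ito} therefore contributes at most $4\sqrt{M/\delta}$. This proves \eqref{eq:convex}.

For \eqref{eq:gainbound}, write $t=t_k$, so that $h\le t\le1-h$. By \eqref{eq:bridge} and \eqref{eq:ito},
\begin{equation}
i_t-i_{t-h}-\Gamma_k(u)=\frac12\int_{t-h}^t\big(|u_s|^2-|u_t|^2\big)ds+(N_t-N_{t-h})-h\ip{u_t}{V_t-u_t}-\ip{u_t}{\xi_{t,t+h}}.
\end{equation}
By \eqref{eq:mono} with $\delta=h$, the positive part of the first term has mean at most $\frac{10}3w^{1/4}M^{3/4}$. The second and fourth terms each have $L^2$ norm at most $\sqrt M$, by \eqref{eq:moments}. The third has $L^2$ norm at most $2w^{1/4}M^{3/4}$, by Lemma~\ref{lem:overlap}. Adding the four bounds completes the proof.\hfill$\blacksquare$

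\section{Analysis of optimal decoding}\label{app:ml}
We prove Theorem~\ref{th:ml}. Put $\delta=\eta\epsilon/(2R+2\epsilon)$, $\kappa=\eta\epsilon/4$ and $a_t=M((1-t)R+\kappa)$. Constants depend only on $(R,\epsilon,\eta)$. By enlarging $c$ we may assume that $\kappa M\ge1$.

\subsection{Good input--output pairs}
Let $\mathcal E$ be the event that $i_1-i_t\ge a_t$ for all $t\le1-\eta$. A change of measure gives $\E\exp(i_{1-\delta}-i_1)\le1$. Together with \eqref{eq:convex}, this shows that outside an event of probability $O(M^{-1/4})$,
\begin{equation}
i_{1-\delta}\le i_1+\frac{\kappa M}2,\qquad i_t\le\frac t{1-\delta}\,i_{1-\delta}+\frac{\kappa M}2\quad\text{for all }t\le1-\delta .
\end{equation}
Suppose that these inequalities hold and that $M(R+\epsilon)\le i_1<\infty$. Then for $t\le1-\eta$,
\begin{equation}
i_1-i_t\ge\Big(1-\frac t{1-\delta}\Big)i_1-\kappa M\ge M\big[(1-t-\delta)(R+\epsilon)-\kappa\big]\ge a_t .
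\end{equation}
If $i_1=\infty$, the event $\mathcal E$ holds trivially. Call $(X,Y)$ \emph{good} if $\Pp(\mathcal E\mid X,Y)\ge1/2$. Since $i_1$ is a function of $(X,Y)$, Markov's inequality gives
\begin{equation}\label{eq:good}
\Pp\big((X,Y)\text{ is not good}\big)\le\Pp\big(i_1<M(R+\epsilon)\big)+O(M^{-1/4}).
\end{equation}

\subsection{From one set of shared sections to all of them}
We must now control up to $2^L$ sets of shared sections, although $\mathcal E$ is only known to have conditional probability at least $1/2$. Fix a good pair, and define
\begin{equation}
\mathcal A=\{x:i(x;Y)\ge i_1\},\qquad q_t(b)=\Pp\big(b+\sqrt{1-t}\,g\in\mathcal A\big),
\end{equation}
where $g$ is standard Gaussian. The decoder can only output a codeword that lies in $\mathcal A$. If $\mathcal A$ is Lebesgue null, which includes the case $i_1=\infty$, almost surely no wrong codeword does. Assume from now on that it is not null.

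The measure $e^{i(x;Y)}\gamma(dx)$ is dominated by $\mu_Y$. Markov's inequality and \eqref{eq:f} thus give $q_t(b)\le e^{-i_1}f_t(b,Y)$, and $q_0(0)\le e^{-i_1}$. On $\mathcal E$ we get $q_t(X_t)\le e^{-a_t}$. In particular the complement of $\mathcal A$ is not null, and $0<q_t<1$.

Let $\Phi$ be the standard normal distribution function, and put $\theta_t(b)=-\Phi^{-1}(q_t(b))$. By the Neyman--Pearson lemma for Gaussian shifts, $\theta_t$ is $(1-t)^{-1/2}$-Lipschitz, a fact familiar from randomized smoothing \cite{Salman}. Given $(X,Y)$, we have $X_t=tX+\sqrt{t(1-t)}\,g'$ with $g'$ standard Gaussian. So $\theta_t(X_t)$ is a $1$-Lipschitz function of $g'$.

For $z\ge0$ we have $\Phi(-z)\ge e^{-(z+2)^2/2}$. Hence $\theta_t(X_t)\ge\sqrt{2a_t}-2$ with conditional probability at least $1/2$. By Gaussian isoperimetry, $\theta_t(X_t)\ge\sqrt{2a_t}-2-\lambda$ except with conditional probability $e^{-\lambda^2/2}$. In that case,
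\begin{equation}\label{eq:q}
q_t(X_t)\le\exp\big(-a_t+\sqrt{2a_t}\,(2+\lambda)\big).
\end{equation}

Let $L_0=MR/\ln B_0\ge L$ and $\lambda=\sqrt{2L_0}$. For a set $\mathcal S$ of $tL$ sections, let $X_{\mathcal S}$ be the sum of the transmitted columns in $\mathcal S$. The triple $(X_{\mathcal S},X,Y)$ has the law of $(X_t,X,Y)$. Except with conditional probability $(2/e)^{L_0}$, the bound \eqref{eq:q} therefore holds at $X_{\mathcal S}$ for all sets with $t\le1-\eta$.

At most $e^{(1-t)MR}$ messages agree with the transmitted one exactly on $\mathcal S$. Given $Y$ and the transmitted columns, each of their codewords has law $\cN(X_{\mathcal S},(1-t)I_M)$. The probability that some codeword with at least $\eta L$ wrong sections lies in $\mathcal A$ is thus at most
\begin{equation}
(2/e)^{L_0}+2^{L_0}\exp\Big(-\kappa M+\sqrt{2M(R+\kappa)}\,\big(2+\sqrt{2L_0}\big)\Big).
\end{equation}
Choose $B_0$ so large that $L_0+2\sqrt{M(R+\kappa)L_0}\le\kappa M/2$. This condition does not involve $M$. Both terms are then exponentially small in $M$, and \eqref{eq:good} gives the theorem.\hfill$\blacksquare$

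\section{Analysis of the layered decoder}\label{app:layer}
\subsection{Proof of Lemma~\ref{lem:layer}}
Condition on $(Z,S)$, and suppose that the gain is at least $K$. Let $\rho=\ip SZ/|S|$. The gain equals $\sqrt h|S|\rho-h|S|^2/2\le\rho_+^2/2$, so $\rho\ge\sqrt{2K}$. For each column $F$ the decoder computes $\sqrt\ell\,\ip SF/|S|$.

\emph{One-hot layers.} Put $\alpha'=\alpha/4$. There is $\eta>0$ such that, at all large lengths, some binary code of rate at least $1-\alpha'$ corrects a fraction $\eta$ of errors in polynomial time \cite{Justesen}. Take $B$ to be a power of two, and apply this code to each of the $\log_2B$ bits of the section indices. Let
\begin{equation}
\ell=\Big\lfloor\frac K{(1+\alpha')^2\ln B}\Big\rfloor .
\end{equation}
The layer carries at least $(1-3\alpha')K-\ln B$ nats, which exceeds $(1-\alpha)K$ for large $K$.

The statistics of the unused columns are independent standard normals. Those of the transmitted columns are distributed as $\rho/\sqrt\ell+g_l-\bar g$, where the $g_l$ are further independent standard normals and $\bar g$ is their average. This is the random energy model with one favoured state that appears in \cite{BK}.

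The decoder picks the largest statistic in each section. We have $|\bar g|\le1$ except with probability $1/\ell$. In that case section $l$ can be wrong only if $g_l+(1+\alpha')\sqrt{2\ln B}-1$ is at most the largest of its $B-1$ other statistics. These events are independent, and their probability tends to zero as $B\to\infty$. Choose $B$ to make it at most $\eta/2$. By Hoeffding's inequality, the outer decoder then fails with probability at most $1/\ell+e^{-\eta^2\ell/2}\le c/K$.

\emph{Antipodal layers.} We use the following consequence of the joint scaling theorem for polar codes \cite{MHU}. There are absolute constants $\beta,\nu>0$ such that, for every binary-input symmetric memoryless channel of capacity $C$ and every power of two $\ell$, some polar code of length $\ell$ has rate at least $C-\beta\ell^{-\nu}$ and error probability $p\le\beta\ell^{-4}$ under successive cancellation, for each codeword.

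Take $\ell\in[8K/\alpha,16K/\alpha)$ and $\rho_0^2=2K(1-\alpha/4)$. Design the code for the binary-input AWGN channel with signal-to-noise ratio $s=\rho_0^2/\ell\le\alpha/4$. Its capacity is at least $s/2-s^2/4$. The layer thus carries at least $K(1-\alpha/4)(1-\alpha/8)-\beta\ell^{1-\nu}$ nats. This exceeds $(1-\alpha)K$ once $K$ exceeds a polynomial in $1/\alpha$.

Let $e=x/\sqrt\ell$. The vector $z$ of statistics has component $\rho$ along $e$, and is standard Gaussian on $e^\perp$. The design channel differs only in that the component along $e$ has law $\cN(\rho_0,1)$. For each $\lambda\in\{0,1/D,\dots,1\}$, the decoder runs successive cancellation on $\lambda z+\sqrt{1-\lambda^2}\,g$, with fresh standard Gaussian $g$. It returns the candidate most correlated with $z$.

We have $\rho\le|Z|\le D$ except with probability $1/D$. Take the largest grid point with $\lambda\rho\le\rho_0$. Then $\rho_0-\lambda\rho\le1$ and $v=1-\lambda^2\ge\alpha/4$. The input of this run has component $\cN(\lambda\rho,v)$ along $e$ and is standard Gaussian on $e^\perp$. Its likelihood ratio against the design channel has second moment
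\begin{equation}
\frac1{\sqrt{v(2-v)}}\exp\Big(\frac{(\rho_0-\lambda\rho)^2}{2-v}\Big)\le\frac6{\sqrt\alpha}.
\end{equation}
So $x$ is among the candidates except with probability $(6p/\sqrt\alpha)^{1/2}$.

Finally, the probability that another codeword is at least as correlated with $z$ as $x$ decreases with $\rho$. Its average over $\rho\sim\cN(\rho_0,1)$ is the maximum-likelihood error probability, which is at most $p$. For $\rho\ge\rho_0$ it is therefore at most $2p$. These bounds give \eqref{eq:layer} with $c$ polynomial in $1/\alpha$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:pa}}
Fix the message. The first decoding error occurs at a layer whose predecessors are correct. It is thus enough to bound the errors of a decoder that is given the true earlier layers. Its vector $S$ for layer $k$ is computed from $Y$ and from other layers, and $Y$ depends on the columns of layer $k$ only through $Z_k$. Lemma~\ref{lem:layer} therefore applies, with gain $\Gamma_k(S)$.

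Put $\alpha=\epsilon/w$ and $K_k=I(t_k)-I(t_{k-1})-\epsilon M/(4w)$. Freeze layer $k$ if $K_k<\epsilon M/(4w)$. Otherwise build it from Lemma~\ref{lem:layer} with $K=K_k$. The code carries at least $(1-\alpha)(I(1-1/w)-\epsilon M/2)$ nats. By \eqref{eq:profile}, this is at least $I(1-1/w)-\epsilon M$.

By \eqref{eq:gainbound}, \eqref{eq:approx} and Markov's inequality,
\begin{equation}
\Pp\big(\Gamma_k(S)<K_k\big)\le\frac{4w}{\epsilon M}\,\E\big(I(t_k)-I(t_{k-1})-\Gamma_k(S)\big)_+\le\frac{4w}\epsilon\big(2\varphi+2\zeta+8w^{1/4}M^{-1/4}\big).
\end{equation}
Adding \eqref{eq:layer} and summing over $k$ proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sc}}
Put $\alpha=\epsilon/(8R+2\epsilon)$, $L_c=\lceil w/\alpha\rceil$ and $K=(R+\epsilon/4)nd$. Build every information column block from Lemma~\ref{lem:layer} with this $K$. The rate is at least $(1-\alpha)^2(R+\epsilon/4)\ge R$.

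As before, we give the decoder the true earlier layers. Let $\mathcal R_r$ be the set of frames in row block $r$. The gain of column block $j$ is
\begin{equation}
G_j(S)=\sum_{k=1}^{w-1}\ \sum_{\tau\in\mathcal R_{j+w-1-k}}\Gamma^\tau_k(S).
\end{equation}
Lemma~\ref{lem:layer}, applied conditionally on the partition, gives
\begin{equation}\label{eq:sc1}
\Pp(\text{error})\le\Pp\big(\min_jG_j(S)<K\big)+c/M .
\end{equation}

For each fixed partition, the vectors $X^\tau_{t_k}$ form a standard Brownian motion in $\R^M$ on the grid. Their joint law with $Y$ does not depend on the partition. The array $(\Gamma^\tau_k)$ is therefore independent of the partition.

Assume the fourth moment condition of part $b)$. We have $|\Gamma^\tau_k|\le|X^\tau_{t_{k+1}}-X^\tau_{t_k}|^2/(2h)+h|S^\tau_{t_k}|^2$, so each $\Gamma^\tau_k$ has $L^2$ norm at most $3d$. Given the array, each inner sum in $G_j$ runs over a uniform sample of $n$ frames without replacement. Its mean is $\sum_\tau\Gamma^\tau_k/L_r$, and its variance is at most $(n/T)\sum_\tau(\Gamma^\tau_k)^2$. Hence $G_j(S)-\Gamma(S)/L_r$ has $L^2$ norm at most $3wd\sqrt n$, and
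\begin{equation}\label{eq:sc2}
\Pp\Big(\max_j\big|G_j(S)-\Gamma(S)/L_r\big|>\frac{\epsilon nd}8\Big)\le\frac{576\,w^2L_cL_r}{\epsilon^2T}.
\end{equation}
Since $M=L_rnd$, \eqref{eq:sc1} and \eqref{eq:sc2} prove part $b)$.

For part $a)$, the exact denoisers satisfy the fourth moment condition by \eqref{eq:moments}, so \eqref{eq:sc2} holds for $u$. Applying \eqref{eq:approx} and \eqref{eq:gainbound} to each frame gives
\begin{align}
\Pp\Big(\sum_{\tau,k}|\Gamma^\tau_k(S)-\Gamma^\tau_k(u)|>\frac{\epsilon nd}8\Big)&\le\frac{16\,wL_r\zeta}\epsilon,\\
\Pp\Big(\sum_\tau i^\tau_{1-1/w}-\Gamma(u)>\frac{\epsilon M}2\Big)&\le\frac{16\,w^{5/4}}{\epsilon\,d^{1/4}} .
\end{align}
Outside these two events and that of \eqref{eq:sc2}, the inequality $\sum_\tau i^\tau_{1-1/w}\ge M(R+\epsilon)$ implies $G_j(S)\ge K$ for every $j$. With \eqref{eq:sc1}, this proves part $a)$.

In this proof and the previous one, every constant other than that of Lemma~\ref{lem:layer} is polynomial in $(R,w,1/\epsilon)$.\hfill$\blacksquare$

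\section{Analysis of the examples}\label{app:ex}
\subsection{Proof of Corollary~\ref{cor:erg}}
Choose a window length $N$ for which the first $N$ inputs and outputs have mutual information above $NR$. For large $w$ and small $\epsilon$, the profile of this window channel satisfies $I(1-1/w)\ge N(R+\epsilon)$.

Let $u^{(j)}$ be the exact denoiser of the window starting at position $j$, extended by zeros. Let $\Gamma^{(j)}$ be its gain, summed over $k$. Adjoining i.i.d.\ Brownian bridges preserves ergodicity, so $(\Gamma^{(j)})$ is a stationary ergodic integrable sequence. By \eqref{eq:meangain}, its mean is at least $N(R+\epsilon)$.

Take $S^\tau=N^{-1}\sum_ju^{(j)}$, where the sum runs over the windows inside frame $\tau$. Grouping $j$ by its residue modulo $N$ shows that $S^\tau$ is an average of $N$ vectors, each a concatenation of denoisers on disjoint windows. By \eqref{eq:moments}, each of these vectors has fourth moment at most $3w^2d^2$, and so does their average. The gain is concave in $S$ and additive over disjoint windows. Hence
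\begin{equation}
\Gamma(S)\ge\frac1N\sum_j\Gamma^{(j)},
\end{equation}
where the sum omits only the at most $NT=o(M)$ windows that leave their frame. By the ergodic theorem, $\Pp(\Gamma(S)<M(R+\epsilon/2))\to0$. The result follows from \eqref{eq:scb}.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:mimo}}
\emph{Smoothing.} Shifting the noise by a vector $v$ costs relative entropy at most $|v|^2/2$. This is exact in $a)$ before quantization. In $b)$ it follows from $\E\nabla U(\xi)=0$ and the Lipschitz bound. For one use of either channel,
\begin{equation}
I(X;Y)-I(t)=I(X;Y\mid X_t)\le\tfrac12\,\E|H(X-X_t)|^2\le\tfrac12(1-t)N\snr .
\end{equation}
We take $w=\lceil\snr/\epsilon\rceil+1$, so that $I(1-1/w)\ge I(X;Y)-\epsilon N$.

\emph{The denoiser.} In both cases the negative log-likelihood is convex in $x$, with an $N\snr$-Lipschitz gradient. In $a)$ this holds because minus the logarithm of the Gaussian measure of a shifted interval has second derivative in $[0,1]$. The law of $X$ given $(X_t,Y)$ is thus $1$-strongly log-concave, with a $\Lambda$-Lipschitz log-gradient, where $\Lambda=w+N\snr$.

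For such a target, $k$ steps of the unadjusted Langevin algorithm with step $a\le1/\Lambda$ leave a $2$-Wasserstein error of at most $(1-a)^kW_0+2\Lambda\sqrt{aN}$, where $W_0$ is the initial error \cite{Dalalyan}. Starting from $X_t$ gives $\E W_0^2\le N$. Averaging independent runs therefore gives a $\zeta$-accurate denoiser in time ${\rm poly}(N,\snr,w,1/\zeta)$.

\emph{Part $a)$.} Let each frame consist of $q$ uses, so that $d=qN\ge q$. The frame denoiser acts separately on each use. The variables $i^\tau_{1-1/w}$ are independent, with mean at least $d(R+2\epsilon)$. By \eqref{eq:moments} and \eqref{eq:ito}, their $L^2$ norm is at most $2wd$. Chebyshev's inequality bounds the first term of \eqref{eq:sca} by $4w^2/(\epsilon^2T)$. It now suffices to take $q$, $T$ and $1/\zeta$ polynomial in $(\snr,1/\epsilon,1/p)$.

\emph{Part $b)$.} Here $M=N$ and $i_t=\ln p_t(Y-HX_t)-\ln p_0(Y)$, where $p_t$ is the density of $Y-HX_t=H(X-X_t)+\xi$. This density is log-concave. The logarithm of a log-concave density on $\R^N$, evaluated at a sample from it, has variance at most $N$ \cite{FMW}. Hence $\varphi\le2/\sqrt N$, and Theorem~\ref{th:pa} gives the result.\hfill$\blacksquare$

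\end{document}
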